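\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\et}{\bm{\eta}}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\title[Sharp Regularity for Anti-Symmetric Representations]{Sharp H\"older Regularity in the Representation of Totally Anti-Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Lu showed that every continuous anti-symmetric function of $n$ particles in a compact subset of $\R^d$ is a continuous odd function of $m$ fixed anti-symmetric basis functions. For domains with non-empty interior and all $n\geq2$, $d\geq1$ and $m\geq 2nd+1$, we determine how regular the odd function can be made when the represented function is Lipschitz. The best H\"older exponent that a Lipschitz basis can guarantee is exactly $\frac{m-d}{m+(n-2)d}$, and it is attained. No finite Lipschitz basis preserves Lipschitz continuity. In the same range of $m$, we find the sharp exponent for H\"older bases and the sharp rate of approximation by Lipschitz odd functions.
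\end{abstract}

\maketitle

\section{Introduction}

Throughout, $d\geq1$ and $n\geq2$ are integers and $\Omega\subset\R^d$ is compact with non-empty interior. A permutation $\sigma\in S_n$, of signature $(-1)^\sigma$, sends a configuration $\x=(\x_1,\dots,\x_n)\in\Omega^n$ to $\sigma\x=(\x_{\sigma(1)},\dots,\x_{\sigma(n)})$. A scalar or vector-valued function $f$ on $\Omega^n$ is called (totally) anti-symmetric when
\begin{equation}\label{eq:anti}
    f(\sigma\x)=(-1)^\sigma f(\x),\quad\forall~\sigma\in S_n,
\end{equation}
and symmetric when the same identity holds without the sign.

Wavefunctions of identical fermions satisfy \eqref{eq:anti}, and neural-network solvers usually enforce it with sums of determinants \cite{HSN,PSMF}. Chen and Lu \cite{CL} proposed a different ansatz,
\begin{equation}\label{eq:ansatz}
    f(\x)=g(\et(\x)),
\end{equation}
in which $\et=(\eta_1,\dots,\eta_m)$ is a fixed list of anti-symmetric basis functions and only the odd function $g$ depends on $f$. They proved that polynomially many basis functions represent every continuous $f$ with a continuous $g$. They also found that regularity can be lost: for one polynomial basis with $n=2$ and $d=1$, they gave a Lipschitz $f$ whose $g$ is not Lipschitz. The loss matters because $g$ is the function that has to be learned.

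One might attribute this loss to the use of polynomials. Differentiability is a known obstacle to bi-Lipschitz invariants \cite{CIM}, and non-smooth features do better. Indeed, Dym, Lu and Mizrachi \cite{DLM} constructed $2nd+1$ piecewise linear features through which every Lipschitz anti-symmetric function factors with a Lipschitz outer function. Their features have a symmetric part, however, so they do not fit \eqref{eq:ansatz}. The representations of Fu \cite{Fu1,Fu2} use symmetric features as well. The results of \cite{DLS,Ye} reduce the number of functions in the construction of \cite{CL}, but do not address the regularity of $g$. This leaves the question of how regular $g$ can be in \eqref{eq:ansatz} when the basis may be chosen freely and need not be smooth.

We answer this question for every $m\geq2nd+1$. The answer is governed by the number
\begin{equation}\label{eq:gamma}
    \gamma=\frac{(n-1)d}{m-d}.
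\end{equation}
For $\alpha,\beta\in(0,1]$, an $\alpha$-H\"older basis that gives every Lipschitz $f$ a $\beta$-H\"older $g$ exists if and only if $\beta\leq1/(\alpha+\gamma)$. The ``only if'' part holds for all $m>d$. Thus the loss seen in \cite{CL} belongs to the ansatz itself, and the symmetric part of the features in \cite{DLM} cannot be dispensed with. On the other hand, the loss can be made small. The exponent is at most $\frac{2}{n(n-1)}$ for the basis of \cite{CL}, whereas $2nd+1$ Lipschitz basis functions achieve an exponent above $2/3$ for all $n$ and $d$.

\section{Results}

\subsection{Regularity theorems for the representation}\label{sec:main}

All norms are Euclidean. We write $A\lesssim B$ or $A=O(B)$ for $|A|\leq CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. The constant $C$ depends only on $n,d,m,\Omega$ and the exponents $\alpha,\beta$, except in Section~\ref{sec:lower}, where it may also depend on the basis. Put
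\begin{equation*}
    \delta(\x)=\min_{i\neq j}|\x_i-\x_j|,\qquad
    \rho(\x,\x')=\min\Big\{\min_{\sigma\text{ even}}|\x-\sigma\x'|,\ \delta(\x)+\delta(\x')\Big\}.
\end{equation*}
The second quantity is a shortcut metric of the kind studied in \cite{BG}, with the shortcut running through the collision set $\{\delta=0\}$. Our positive results rest on the following quantitative form of the separation conditions in \cite{CL}.

\begin{assumption}\label{asp}
    The map $\et:\Omega^n\to\R^m$, where $m>d$, has these properties for some $c>0$ and all $\x,\x'\in\Omega^n$:
    \begin{itemize}
        \item[(i)] $\et$ is anti-symmetric and Lipschitz.
        \item[(ii)] $|\et(\x)|\geq c\,\delta(\x)$.
        \item[(iii)] $|\et(\x)-\et(\x')|\geq c\,(\delta(\x)+\delta(\x'))^{\gamma}\rho(\x,\x')$.
    \end{itemize}
\end{assumption}

\begin{remark}\label{rmk:rho}
    An anti-symmetric map vanishes at collisions, and one reaches a collision from $\x$ by moving a single particle a distance $\delta(\x)$. Hence an anti-symmetric $L$-Lipschitz map $f$ obeys $|f(\x)|\leq L\delta(\x)$ and $|f(\x)-f(\x')|\leq L\rho(\x,\x')$.
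\end{remark}

Proposition~\ref{prop:exist} in Section~\ref{sec:construct} provides a map satisfying Assumption~\ref{asp} whenever $m\geq2nd+1$. Our main theorem says that the regularity it yields is the best possible.

\begin{theorem}\label{thm:main}
    Let $m>d$ and $\alpha,\beta\in(0,1]$, and let $\gamma$ be given by \eqref{eq:gamma}.
    \begin{itemize}
        \item[(i)] Suppose that $\beta\leq1/(\alpha+\gamma)$ and $m\geq2nd+1$. Then there is an anti-symmetric $\alpha$-H\"older map $\et:\Omega^n\to\R^m$ such that every anti-symmetric Lipschitz $f:\Omega^n\to\R$ equals $g\circ\et$ for some odd $\beta$-H\"older $g:\R^m\to\R$.
        \item[(ii)] Suppose that $\beta>1/(\alpha+\gamma)$. Then for every anti-symmetric $\alpha$-H\"older map $\et:\Omega^n\to\R^m$, there is an anti-symmetric $f\in C^1((\R^d)^n)$ whose restriction to $\Omega^n$ is not of the form $g\circ\et$ with $g$ $\beta$-H\"older on $\et(\Omega^n)$.
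    \end{itemize}
\end{theorem}

For $m\geq2nd+1$ Lipschitz basis functions, the optimal exponent is therefore
\begin{equation*}
    \beta=\frac1{1+\gamma}=\frac{m-d}{m+(n-2)d}\in\Big(\frac23,1\Big).
\end{equation*}
One can also solve for $m$. If $4/5\leq\beta<1$, the least number of Lipschitz basis functions that guarantee a $\beta$-H\"older $g$ is exactly
\begin{equation*}
    d+\Big\lceil\frac{\beta}{1-\beta}\,(n-1)d\Big\rceil,
\end{equation*}
because this number is at least $2nd+1$ and a shorter list can be padded with zeros. Alternatively, the whole loss can be moved into the basis: for $m\geq2nd+1$, a Lipschitz $g$ can be guaranteed precisely when $\alpha\leq1-\gamma$.

If both the basis and the odd function must be Lipschitz, one has to accept an error. Define
\begin{equation*}
    \mathcal E(\et,K)=\sup_f\,\inf_g\,\max_{\x\in\Omega^n}|f(\x)-g(\et(\x))|,
\end{equation*}
where $f$ ranges over anti-symmetric $1$-Lipschitz functions on $\Omega^n$ and $g$ over odd $K$-Lipschitz functions on $\R^m$.

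\begin{theorem}\label{thm:rate}
    Let $m>d$.
    \begin{itemize}
        \item[(i)] If $m\geq2nd+1$, there is an anti-symmetric Lipschitz map $\et:\Omega^n\to\R^m$ with $\mathcal E(\et,K)\lesssim K^{-1/\gamma}$ for all $K\geq1$.
        \item[(ii)] For every anti-symmetric Lipschitz map $\et:\Omega^n\to\R^m$, there is $c>0$ with $\mathcal E(\et,K)\geq cK^{-1/\gamma}$ for all $K\geq1$.
    \end{itemize}
\end{theorem}

We now derive part (i) of each theorem from Proposition~\ref{prop:exist}. Part (ii) of each is proved in Section~\ref{sec:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
    Let $\et_0$ satisfy Assumption~\ref{asp}. Replacing $\alpha$ by $\max\{\alpha,1-\gamma\}$ strengthens the conclusion and preserves the hypothesis, so we may assume $1\leq\alpha+\gamma\leq1/\beta$.

    The radial map $R(\y)=|\y|^{\alpha-1}\y$ is odd and $\alpha$-H\"older. The derivative of $R^{-1}$ at $\w$ has norm $\alpha^{-1}|\w|^{1/\alpha-1}$, and hence
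    \begin{equation*}
        |\y-\y'|\leq\alpha^{-1}\max\{|\y|,|\y'|\}^{1-\alpha}\,|R(\y)-R(\y')|.
    \end{equation*}
    The map $\et=R\circ\et_0$ is anti-symmetric and $\alpha$-H\"older. Since $|\et_0|\lesssim\delta$ and $\rho(\x,\x')\leq\delta(\x)+\delta(\x')\lesssim1$, we get
    \begin{equation*}
        |\et(\x)-\et(\x')|\gtrsim(\delta(\x)+\delta(\x'))^{\alpha+\gamma-1}\rho(\x,\x')\geq\rho(\x,\x')^{\alpha+\gamma}\gtrsim\rho(\x,\x')^{1/\beta}.
    \end{equation*}
    By Remark~\ref{rmk:rho}, an anti-symmetric $L$-Lipschitz $f$ then satisfies $|f(\x)-f(\x')|\lesssim L|\et(\x)-\et(\x')|^\beta$. So $h(\et(\x))=f(\x)$ defines a $\beta$-H\"older function on $\et(\Omega^n)$, which is odd there by \eqref{eq:anti}. Extend $h$ to a $\beta$-H\"older function on $\R^m$ \cite{McS}, and let $g$ be the odd part of the extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate} (i)]
    Let $\et$ satisfy Assumption~\ref{asp} and set $r=(cK)^{-1/\gamma}$. If $\delta(\x)+\delta(\x')\geq r$, then $\rho(\x,\x')\leq K|\et(\x)-\et(\x')|$. Otherwise $\rho(\x,\x')\leq r$. An anti-symmetric $1$-Lipschitz $f$ therefore satisfies
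    \begin{equation*}
        |f(\x)-f(\x')|\leq K|\et(\x)-\et(\x')|+r.
    \end{equation*}
    It follows that the $K$-Lipschitz function $h(\y)=\min_{\x'}\{f(\x')+K|\y-\et(\x')|\}$ obeys $f-r\leq h\circ\et\leq f$. Its odd part $g$ is $K$-Lipschitz, and $|f-g\circ\et|\leq r$.
\end{proof}

The value of $\gamma$ has a simple explanation. At distance $r$ from a collision of two particles, there are about $r^{-(n-1)d}$ configurations at which a Lipschitz $f$ can take unrelated values of size $r$. A Lipschitz basis sends all of them into a ball of radius $O(r)$ about the origin. Of the $m$ dimensions of this ball, $d$ are taken up by the relative position of the colliding pair. In the remaining $m-d$ dimensions, the spacing is at best $r^{1+\gamma}$. No such crowding occurs in \cite{DLM}, because symmetric features keep different collisions apart.

Our results concern exponents. We do not estimate how the constants depend on $n$, $d$ and $m$, the last step of the construction is not explicit, and we make no existence claim for $m\leq2nd$.

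\subsection{Construction of a basis satisfying Assumption~\ref{asp}}\label{sec:construct}

This subsection proves the following.

\begin{proposition}\label{prop:exist}
    For every $m\geq2nd+1$, some map $\et:\Omega^n\to\R^m$ satisfies Assumption~\ref{asp}.
\end{proposition}

After translating, rescaling and enlarging $\Omega$, we may take $\Omega=[0,1]^d$. Write $X=\Omega^n$ and $N=(n-1)d$, and note that $\gamma$ is a rational number in $(0,1)$.

We first build an explicit map that determines the configuration up to boundedly many alternatives, and then remove the ambiguity by small generic perturbations. This two-step plan is borrowed from the thick embedding theorem of Gromov and Guth \cite{GG}. To reach the sharp exponent, the first step must not waste a single coordinate. In particular, one anti-symmetric function has to carry one full symmetric number. A product with an anti-symmetric factor cannot do this, since the number is lost wherever the factor vanishes. We use a zigzag function instead.

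For $\x\in X$ and an axis $l\in\{1,\dots,d\}$, sort the coordinates $x_{1,l},\dots,x_{n,l}$, keeping repetitions. The $n-1$ intervals between consecutive values are the \emph{gaps} on this axis. There are $N$ gaps on all axes together. List their lengths as
\begin{equation*}
    0=:u_0\leq u_1(\x)\leq\dots\leq u_N(\x),
\end{equation*}
and put $u_{N+l}(\x)=\min_ix_{i,l}$. The functions $u_1,\dots,u_{nd}$ are symmetric, Lipschitz and piecewise linear, with values in $[0,1]$. Each $x_{i,l}$ is a sum of some of them. Hence
\begin{equation}\label{eq:recover}
    \x\text{ is the image of }(u_1(\x),\dots,u_{nd}(\x))\text{ under one of finitely many linear maps.}
\end{equation}

Given $\theta>0$, the gaps longer than $\theta$ cut the particles on each axis into groups, which we number from left to right. The \emph{address} of a particle is the vector in $\Z^d$ formed by its $d$ group numbers. Let $s(\x,\theta)=0$ if two addresses coincide. Otherwise let $s(\x,\theta)$ be the signature of the permutation that sorts the addresses lexicographically. Define
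\begin{equation*}
    \lambda(\x)=\int_0^\infty|s(\x,\theta)|\,d\theta,\qquad
    H(\x,t)=\int_0^ts(\x,\theta)\,d\theta\quad(t\geq0),
\end{equation*}
and set $\phi_k(\x)=H(\x,u_k(\x))-H(\x,u_{k-1}(\x))$ for $1\leq k\leq N$ and $\phi_k=0$ for $k>N$.

For $d=1$, the function $\phi_1$ is the signed smallest gap used in \cite{DLM}. The lexicographic treatment of ties goes back to Fox and Neuwirth \cite{FN}. Encoding a $\pm1$ step function by the signed lengths of its steps is familiar from proofs of the Hobby--Rice theorem \cite{HR}.

\begin{lemma}\label{lem:sign}
    The functions just defined have the following properties.
    \begin{itemize}
        \item[(i)] $\delta/(n\sqrt d)\leq\lambda\leq\min\{\delta,1\}$.
        \item[(ii)] $\lambda$ is symmetric, while $H(\cdot,t)$ and $\phi_k$ are anti-symmetric. The functions $\lambda$, $H$ and $\phi_k$ are Lipschitz and piecewise linear with finitely many pieces.
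        \item[(iii)] Suppose that $\lambda(\x)>0$, and let $\kappa=\kappa(\x)$ be the number of gaps of length at most $\lambda(\x)$. Then $\kappa\geq d$, $\phi_k(\x)=0$ for $k>\kappa$, and $\lambda(\x)=\sum_{k\leq\kappa}|\phi_k(\x)|$. For every $t\in[0,\lambda(\x)]$, there is $j\in\{1,\dots,\kappa\}$ such that
        \begin{equation}\label{eq:decode}
            t=\sum_{k<j}|\phi_k(\x)|+\Big|H(\x,t)-\sum_{k<j}\phi_k(\x)\Big|.
        \end{equation}
    \end{itemize}
\end{lemma}

\begin{proof}
    Let $\lambda_{ij}$ be the greatest length of a gap lying between particles $i$ and $j$ on some axis. The addresses of these particles differ exactly when $\theta<\lambda_{ij}$. So $\lambda=\min_{i\neq j}\lambda_{ij}$, and $s(\x,\theta)\neq0$ exactly when $\theta<\lambda$. Part (i) follows from
    \begin{equation*}
        |\x_i-\x_j|/(n\sqrt d)\leq\lambda_{ij}\leq\min\{|\x_i-\x_j|,1\}.
    \end{equation*}

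    Permuting the particles permutes their addresses, so $s(\cdot,\theta)$ is anti-symmetric. This gives the symmetries in (ii). If no gap of $\x$ has length $\theta$, the addresses are constant near $\x$. Thus $s(\x,\theta)\neq s(\x',\theta)$ forces one of $u_1,\dots,u_N$ to take the value $\theta$ on the segment from $\x$ to $\x'$. Such $\theta$ form a set of measure $O(|\x-\x'|)$, so
    \begin{equation*}
        \int_0^\infty|s(\x,\theta)-s(\x',\theta)|\,d\theta\lesssim|\x-\x'|.
    \end{equation*}
    Hence $\lambda$, $H$ and $\phi_k$ are Lipschitz. They become linear once we fix the order relations among the coordinates on each axis, and those among the gap lengths and $t$. There are finitely many ways to do so.

    For (iii), a pair with $\lambda_{ij}=\lambda$ supplies a gap of length at most $\lambda$ on every axis, possibly of length zero. So $\kappa\geq d$. Also $\lambda$ is the length of a gap, whence $\lambda=u_\kappa$. On $(u_{k-1},u_k)$ the function $s(\x,\cdot)$ is constant, with value $\pm1$ if $k\leq\kappa$ and $0$ if $\kappa<k\leq N$. Therefore $|\phi_k|=u_k-u_{k-1}$ for $k\leq\kappa$, and $\phi_k=0$ for $k>\kappa$. Identity \eqref{eq:decode} holds for any $j\leq\kappa$ with $u_{j-1}\leq t\leq u_j$.
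\end{proof}

Next we encode $N$ numbers of precision $r$ by $m-d$ numbers of precision $r^\gamma$, in a way that varies slowly with $r$. Let $T(t)=\dist(t,2\Z)$. Write $\omega\geq1$ as $\omega=2^\nu h$, with $\nu\in\Z$ and $1\leq h<2$, and put
\begin{equation*}
    W(\omega,t)=T\big(h\,T(2^\nu t)\big)\in[0,1].
\end{equation*}
The identities $T(T(t))=T(t)$ and $T(2T(t))=T(2t)$ make $W$ continuous in $\omega$. Consequently
\begin{equation}\label{eq:W}
    W(\omega,0)=0,\qquad|W(\omega,t)-W(\omega',t')|\leq\omega|t-t'|+2|\log(\omega/\omega')|.
\end{equation}
Badly approximable matrices exist in every size \cite{Sch}. That is, we can fix a real $(m-nd)\times N$ matrix $\Theta$ with
\begin{equation}\label{eq:bad}
    \dist(\Theta\bq,\Z^{m-nd})\gtrsim|\bq|^{-N/(m-nd)},\quad\forall~\bq\in\Z^N\setminus\{0\}.
\end{equation}
For $\bv\in[0,1]^N$ and $r\in(0,1]$, let $Z(\bv,r)\in[0,1]^{m-d}$ be the result of applying $W(r^{\gamma-1},\cdot)$ to each entry of the vector $(\bv,\Theta\bv)\in\R^{m-d}$.

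\begin{lemma}\label{lem:code}
    For $r\in(0,1]$ and any ball $B\subset\R^{m-d}$ of radius $O(r^\gamma)$, the set $\{\bv\in[0,1]^N:Z(\bv,r)\in B\}$ can be covered by $O(1)$ balls of radius $r$.
\end{lemma}

\begin{proof}
    Write $r^{\gamma-1}=2^\nu h$ as above. If $W(r^{\gamma-1},t)=z$, then $2^\nu t$ is congruent modulo $2$ to one of $\pm z/h$ and $\pm(2-z)/h$. Split the set into $4^{m-d}$ parts according to which alternative holds in each entry. Fix $\bv'$ in one part, and let $\bv$ range over that part. Then
    \begin{equation*}
        \dist\Big(2^{\nu-1}\big(\bv-\bv',\,\Theta(\bv-\bv')\big),\ \Z^{m-d}\Big)\lesssim r^\gamma.
    \end{equation*}
    So there is $\bq\in\Z^N$ with
    \begin{equation*}
        |2^{\nu-1}(\bv-\bv')-\bq|\lesssim r^\gamma,\qquad|\bq|\lesssim r^{\gamma-1},\qquad\dist(\Theta\bq,\Z^{m-nd})\lesssim r^\gamma.
    \end{equation*}
    Observe that $(1-\gamma)N/(m-nd)=\gamma$. By \eqref{eq:bad}, distinct such $\bq$ give points $\Theta\bq$ at mutual distance $\gtrsim r^\gamma$ in the torus $\R^{m-nd}/\Z^{m-nd}$. All these points lie within $O(r^\gamma)$ of the origin, so only $O(1)$ vectors $\bq$ occur. Each confines $\bv$ to a ball of radius $O(2^{-\nu}r^\gamma)=O(r)$.
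\end{proof}

The perturbation step needs some control of algebraic complexity. Call a set \emph{tame} if it is semialgebraic and can be described by $O(1)$ polynomial equations and inequalities of degree $O(1)$ in $O(1)$ variables. The coefficients are unrestricted. A map is tame if its graph is. We use two standard facts.
\begin{itemize}
    \item By the Tarski--Seidenberg theorem, tameness survives a bounded number of Boolean operations, products, images, preimages, compositions and arithmetic operations. Semialgebraic maps do not increase dimension. See \cite[Chapter 2]{BCR}.
    \item A tame subset of the unit ball with dimension at most $k$ can be covered by $O(\theta^{-k})$ balls of radius $\theta$, for every $\theta\in(0,1]$. See \cite[Chapter 5]{YC}.
\end{itemize}

\begin{lemma}\label{lem:coarse}
    There is an anti-symmetric Lipschitz map $F:X\to\R^m$, with $|F|\leq1$ and $|F|\asymp\delta$, that has the following property. For every $\y\in\R^m$ with $0<|\y|\leq1$, the set
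    \begin{equation*}
        E_\y=\big\{\x\in X:|F(\x)-\y|\leq\tfrac12|\y|^{1+\gamma}\big\}
    \end{equation*}
    can be covered by $O(1)$ balls of radius $|\y|$, and the restriction of $F$ to $E_\y$ is tame.
\end{lemma}

\begin{proof}
    Let $\bv(\x)=(u_{d+1}(\x),\dots,u_{nd}(\x))\in[0,1]^N$. Where $\lambda(\x)>0$, define symmetric functions $z_1,\dots,z_m$ by
    \begin{equation*}
        z_1=\dots=z_d=0,\qquad(z_{d+1},\dots,z_m)=Z(\bv(\x),\lambda(\x)).
    \end{equation*}
    Put $t_k=\lambda z_k/(2N)$, with $t_k=0$ where $\lambda=0$, and set
    \begin{equation}\label{eq:F}
        F_k(\x)=\frac1{2m}\Big(\phi_k(\x)+H\big(\x,t_k(\x)\big)\Big),\quad k=1,\dots,m.
    \end{equation}
    For $0<r'\leq r\leq1$, estimate \eqref{eq:W} gives
    \begin{equation*}
        |rZ(\bv,r)-r'Z(\bv',r')|\lesssim(r-r')+r'\big(r^{\gamma-1}|\bv-\bv'|+\log(r/r')\big)\lesssim(r-r')+|\bv-\bv'|.
    \end{equation*}
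    So the $t_k$ are Lipschitz, and $F$ is anti-symmetric and Lipschitz by Lemma~\ref{lem:sign}. From $|\phi_k|\leq\lambda$ and $|H(\x,t_k)|\leq t_k\leq\lambda/(2N)$ we obtain $|F|\leq\lambda\leq1$. Since $\kappa\leq N$, Lemma~\ref{lem:sign} (iii) also gives $2m\sum_{k\leq\kappa}|F_k|\geq\lambda/2$. Hence $|F|\asymp\lambda\asymp\delta$.

    We turn to the covering. Let $r=|\y|$, so that $\lambda\asymp r$ on $E_\y$. Split $E_\y$ into $O(1)$ classes according to the value of $\kappa$ and, for each $k>\kappa$, an index $j$ for which \eqref{eq:decode} holds with $t=t_k$. Take $\x,\x'$ in one class, and recall that $|F(\x)-F(\x')|\leq r^{1+\gamma}$.
    \begin{itemize}
        \item Let $k\leq\kappa$. Either $z_k=0$, or $z_k=W(\lambda^{\gamma-1},u_k)$ with $u_k\leq\lambda$. In both cases $0\leq z_k\leq\lambda^\gamma$ by \eqref{eq:W}, and so $\phi_k=2mF_k+O(r^{1+\gamma})$. Thus $|\phi_k(\x)-\phi_k(\x')|\lesssim r^{1+\gamma}$. Summing over $k\leq\kappa$ gives $|\lambda(\x)-\lambda(\x')|\lesssim r^{1+\gamma}$.
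        \item Let $k>\kappa$. Then $H(\cdot,t_k)=2mF_k$ at both points. Identity \eqref{eq:decode} and the previous case give $|t_k(\x)-t_k(\x')|\lesssim r^{1+\gamma}$, and hence $|z_k(\x)-z_k(\x')|\lesssim r^\gamma$.
    \end{itemize}
    So $|z_k(\x)-z_k(\x')|\lesssim r^\gamma$ for every $k$, and $|\log(\lambda(\x)/\lambda(\x'))|\lesssim r^\gamma$. By \eqref{eq:W},
    \begin{equation*}
        |Z(\bv(\x),\lambda(\x'))-Z(\bv(\x'),\lambda(\x'))|\lesssim r^\gamma.
    \end{equation*}
    Keep $\x'$ fixed. Lemma~\ref{lem:code} then confines $\bv(\x)$ to $O(1)$ balls of radius $O(r)$. The remaining values $u_1(\x),\dots,u_d(\x)$ are $O(r)$, because $\kappa\geq d$. The covering of $E_\y$ now follows from \eqref{eq:recover}.

    Finally, choose $C=O(1)$ with $r/C\leq\lambda\leq Cr$ on $E_\y$. Let $V$ be the tame set of points of $X$ that lie in the covering balls and satisfy these two inequalities. On $V$, the integer $\nu$ attached to $\omega=\lambda^{\gamma-1}$ takes $O(1)$ values. For each of them, the entries of $2^\nu(\bv,\Theta\bv)$ stay in $O(1)$ intervals of length $O(r^\gamma)=O(1)$. So only $O(1)$ linear pieces of $T$ enter \eqref{eq:F}. Since $\gamma$ is rational, Lemma~\ref{lem:sign} (ii) shows that $F$ is tame on $V$. Its restriction to $E_\y\subset V$ is then tame too.
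\end{proof}

The configurations in one set $E_\y$ can be told apart by boundedly many auxiliary functions.

\begin{lemma}\label{lem:local}
    There is an integer $M=O(1)$ such that, for each $\y$ with $0<|\y|\leq1$, some tame anti-symmetric map $G_\y:X\to\R^M$ has Lipschitz constant $O(1)$ and satisfies $|G_\y|\lesssim|\y|$ and
    \begin{equation*}
        |G_\y(\x)-G_\y(\x')|\gtrsim\rho(\x,\x'),\quad\forall~\x,\x'\in E_\y.
    \end{equation*}
\end{lemma}

\begin{proof}
    If $E_\y$ is empty, take $G_\y=0$. Otherwise let $\tau=\frac1{10}\min_{E_\y}\delta\asymp|\y|$, and cover $E_\y$ by $O(1)$ balls of radius $\tau$ with centers in $E_\y$. Put $\zeta(t)=\min\{1,\max\{3-t,0\}\}$. To each center $\bp$ attach the anti-symmetric map
    \begin{equation*}
        G^{\bp}(\x)=\sum_{\sigma\in S_n}(-1)^\sigma\,\zeta\big(|\sigma\x-\bp|/\tau\big)\,(\tau,\ \sigma\x-\bp)\in\R^{1+nd}.
    \end{equation*}
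    Distinct permutations of $\bp$ are at least $10\tau$ apart, so at most one term is non-zero at any point. Let $G_\y$ be the list of all $G^\bp$, padded with zeros. Only the lower bound needs proof.

    Let $\x,\x'\in E_\y$ and choose a center with $|\x-\bp|\leq\tau$, so that $G^\bp(\x)=(\tau,\x-\bp)$. Suppose first that no even $\sigma$ has $|\sigma\x'-\bp|<3\tau$. Then the first entry of $G^\bp(\x')$ is at most $0$, and $|G^\bp(\x)-G^\bp(\x')|\geq\tau\gtrsim\rho(\x,\x')$. If there is such a $\sigma$, then $G^\bp(\x')=b\,(\tau,\sigma\x'-\bp)$ with $0\leq b\leq1$, and
    \begin{equation*}
        \rho(\x,\x')\leq|\x-\sigma\x'|\leq|(\x-\bp)-b(\sigma\x'-\bp)|+3(1-b)\tau\leq4|G^\bp(\x)-G^\bp(\x')|.\qedhere
    \end{equation*}
\end{proof}

The next lemma merges auxiliary functions into the $m$ existing coordinates. It is a quantitative form of Whitney's argument of projecting away from secants, and it is the only place where the full strength of $m\geq2nd+1$ is used. From here on we abbreviate $[h]=h(\x)-h(\x')$.

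\begin{lemma}\label{lem:generic}
    Let $E\subset X$, let $h:E\to\R^m$ and $P:E\to\R^M$ be tame, and let $0<\mu\leq1$. There is an $m\times M$ matrix $B$ with entries in $[-\mu,\mu]$ such that
    \begin{equation*}
        |[h+BP]|\geq c(\mu)\big(|[h]|+|[P]|\big),\quad\forall~\x,\x'\in E.
    \end{equation*}
    Here $c(\mu)>0$ depends only on $\mu,n,d,m,M$ and the bounds in the definition of tameness.
\end{lemma}

\begin{proof}
    Normalize the non-zero vectors $([h],[P])$ to unit length. They form a tame set $\Sigma\subset\R^m\times\R^M$ of dimension at most $2nd$. Hence $\Sigma$ contains a $\theta$-net of $O(\theta^{-2nd})$ points for each $\theta\in(0,1]$.

    Draw the entries of $B$ independently and uniformly from $[-\mu,\mu]$. The linear map $(\bp,\bq)\mapsto\bp+B\bq$ has norm at most $\Lambda=1+\sqrt{mM}$. Let $\theta<1/(4\Lambda)$, and fix a point $(\bp,\bq)$ of the net. If $|\bq|\leq1/(4\Lambda)$, then $|\bp+B\bq|\geq1/2>2\Lambda\theta$. Otherwise some entry has $|q_i|\gtrsim1$. Conditionally on all columns of $B$ but the $i$-th, the vector $\bp+B\bq$ is then uniform on a cube of side $2\mu|q_i|$. In both cases,
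    \begin{equation*}
        \mathbb P\big(|\bp+B\bq|\leq2\Lambda\theta\big)\lesssim(\theta/\mu)^m.
    \end{equation*}
    The sum of these probabilities over the net is $O(\mu^{-m}\theta^{m-2nd})$, which is less than $1$ for a small $\theta=\theta(\mu)$. So some $B$ gives $|\bp+B\bq|>2\Lambda\theta$ on the net, and therefore $|\bp+B\bq|\geq\Lambda\theta$ on all of $\Sigma$.
\end{proof}

It remains to apply such perturbations at all places and scales without letting them interfere.

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
    Let $F$ be the map from Lemma~\ref{lem:coarse}, and write
    \begin{equation*}
        \Delta=\Delta(\x,\x')=|[F]|+(\delta(\x)+\delta(\x'))^\gamma\rho(\x,\x').
    \end{equation*}
    Note that $\Delta\lesssim|\x-\x'|$.

    \emph{Step 1: a covering of the target.} Put $\varepsilon_\y=|\y|^{1+\gamma}/8$. In each shell $2^{-i-1}<|\y|\leq2^{-i}$ with $i\geq0$, choose a maximal $\frac18 2^{-(i+1)(1+\gamma)}$-separated set. Let $Y$ be the union of these sets. The closed balls of radius $\varepsilon_\y$ about the points $\y\in Y$ cover the punctured unit ball.

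    Let $D_\y$ be the union of the closed balls of radius $4\varepsilon_\y\leq|\y|/2$ about $\y$ and $-\y$. If $D_\y$ meets $D_{\y'}$, then $|\y|/3\leq|\y'|\leq3|\y|$. Comparing volumes, each $D_\y$ meets $O(1)$ others. A greedy coloring thus splits $Y$ into $J=O(1)$ classes $Y_1,\dots,Y_J$, such that the sets $D_\y$ within a class are disjoint.

    \emph{Step 2: localized perturbations.} With $\zeta$ as in the proof of Lemma~\ref{lem:local}, define
    \begin{equation*}
        \chi_\y(\x)=\zeta\big(\dist(F(\x),\{\y,-\y\})/\varepsilon_\y\big),\qquad P_\y=|\y|^\gamma\chi_\y G_\y.
    \end{equation*}
    The function $\chi_\y$ is symmetric, so $P_\y$ is anti-symmetric. If $\chi_\y(\x)\neq0$, then $F(\x)\in D_\y$ and $\delta(\x)\asymp|\y|$. By Remark~\ref{rmk:rho} and Lemma~\ref{lem:local},
    \begin{equation*}
        |[P_\y]|\lesssim|\y|^\gamma\rho(\x,\x')+|\y|^{1+\gamma}|[F]|/\varepsilon_\y,
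    \end{equation*}
    and the left side vanishes unless $\chi_\y$ is non-zero at $\x$ or at $\x'$. Hence
    \begin{equation}\label{eq:Pup}
        |P_\y(\x)|\lesssim\delta(\x)^{1+\gamma},\qquad|[P_\y]|\lesssim\Delta,\quad\forall~\x,\x'\in X.
    \end{equation}
    On the set $E'_\y=\{\x\in X:|F(\x)-\y|\leq2\varepsilon_\y\}\subset E_\y$ we have $\chi_\y=1$, and so
    \begin{equation}\label{eq:Plow}
        |[P_\y]|\gtrsim(\delta(\x)+\delta(\x'))^\gamma\rho(\x,\x'),\quad\forall~\x,\x'\in E'_\y.
    \end{equation}

    \emph{Step 3: one round for each color.} Starting from $\et^0=F$, we define
    \begin{equation*}
        \et^j=\et^{j-1}+\sum_{\y\in Y_j}B_\y P_\y,\quad j=1,\dots,J,
    \end{equation*}
    where the matrices $B_\y$, $\y\in Y_j$, have entries in $[-\mu_j,\mu_j]$ and are still to be chosen. At most one term of the sum is non-zero at any point. By \eqref{eq:Pup}, there is a constant $C_1=O(1)$ with
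    \begin{equation}\label{eq:round}
        |\et^j-\et^{j-1}|\leq C_1\mu_j\,\delta^{1+\gamma},\qquad|[\et^j-\et^{j-1}]|\leq C_1\mu_j\,\Delta.
    \end{equation}
    Let $c_0\in(0,1]$ be a small constant, to be fixed in Step 4. We choose $\mu_j$, the $B_\y$ and a number $c_j>0$ by induction on $j$, so that
    \begin{equation}\label{eq:goal}
        C_1\mu_j\leq\frac{\min\{c_0,\dots,c_{j-1}\}}{2J},\qquad
        |[\et^j]|\geq c_j\Delta\quad\text{for }\y\in Y_j,\ \x,\x'\in E'_\y.
    \end{equation}

    First pick $\mu_j\in(0,1]$ satisfying the first inequality. Let $\y\in Y_j$. Only $O(1)$ of the maps $P_{\y'}$ are non-zero on $E'_\y$, and each is a tame function of $\x$ and $F(\x)$. So $\et^{j-1}$ and $P_\y$ are tame on $E'_\y$, with bounds independent of $\y$ and of the earlier choices. The earlier rounds give $|[\et^{j-1}-F]|\leq\Delta/2$. Together with \eqref{eq:Plow}, this shows that on $E'_\y$
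    \begin{equation*}
        \tfrac12\Delta\leq|[\et^{j-1}]|+(\delta(\x)+\delta(\x'))^\gamma\rho(\x,\x')\lesssim|[\et^{j-1}]|+|[P_\y]|.
    \end{equation*}
    Also $\et^j=\et^{j-1}+B_\y P_\y$ on $E'_\y$. Lemma~\ref{lem:generic} now provides $B_\y$ such that the second inequality in \eqref{eq:goal} holds, with $c_j$ independent of $\y$.

    \emph{Step 4: verification.} Let $\et=\et^J$. By \eqref{eq:round} and \eqref{eq:goal},
    \begin{equation*}
        |\et-F|\leq c_0\delta^{1+\gamma},\qquad|[\et-F]|\leq\tfrac12\Delta,
    \end{equation*}
    and $|[\et]|\geq c_j\Delta/2$ whenever $\y\in Y_j$ and $\x,\x'\in E'_\y$. Condition (i) of Assumption~\ref{asp} follows at once. Since $|F|\asymp\delta\lesssim1$, condition (ii) holds when $c_0$ is small.

    For condition (iii), we may assume that $|F(\x)|\geq|F(\x')|$. We may also assume that $F(\x)\neq0$, as otherwise $\rho(\x,\x')=0$. Choose $\y\in Y$ with $|F(\x)-\y|\leq\varepsilon_\y$. Then $\x\in E'_\y$ and $\delta(\x)+\delta(\x')\asymp|\y|$. If $\x'\in E'_\y$, we have $|[\et]|\gtrsim\Delta$, as required. If not, then $|[F]|\geq\varepsilon_\y$, and for small $c_0$
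    \begin{equation*}
        |[\et]|\geq\varepsilon_\y-2c_0(\delta(\x)+\delta(\x'))^{1+\gamma}\gtrsim(\delta(\x)+\delta(\x'))^{1+\gamma}\geq(\delta(\x)+\delta(\x'))^\gamma\rho(\x,\x').
    \end{equation*}
    Both requirements on $c_0$ depend only on $n,d,m$, so $c_0$ can be fixed before Step 3.
\end{proof}

\subsection{The obstruction at the collision set}\label{sec:lower}

We return to a general $\Omega$. The counterexamples in \cite{CL} rely on pairs of configurations near a collision that one particular basis barely distinguishes. We show that such pairs exist for every basis. The tool is the Borsuk--Ulam theorem in the following form \cite[\S4]{Dei}: if $U\subset\R^d$ is a bounded open neighborhood of $0$ with $U=-U$, then every continuous odd map $\partial U\to\R^{d-1}$ has a zero. Below, $\|f\|_{C^1}=\sup|f|+\sup|\nabla f|$.

\begin{proposition}\label{prop:lower}
    Let $m>d$, and let $\et:\Omega^n\to\R^m$ be anti-symmetric and $\alpha$-H\"older. For every sufficiently small $r>0$, there are $\x,\x'\in\Omega^n$ and a smooth anti-symmetric function $f_r$ on $(\R^d)^n$ such that
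    \begin{equation*}
        \|f_r\|_{C^1}\lesssim1,\qquad f_r(\x)-f_r(\x')=r,\qquad|\et(\x)-\et(\x')|\lesssim r^{\alpha+\gamma}.
    \end{equation*}
\end{proposition}

\begin{proof}
    Fix a smooth function $\xi$ on $(\R^d)^n$ that vanishes outside the open unit ball and has $\xi(0)=1$. For $r\leq1$ and a configuration $\x$ with $\delta(\x)\geq r$, put
    \begin{equation}\label{eq:bump}
        f_r(\mathbf z)=r\sum_{\sigma\in S_n}(-1)^\sigma\,\xi\big((\sigma\mathbf z-\x)/r\big).
    \end{equation}
    This function is anti-symmetric, with $\|f_r\|_{C^1}\lesssim1$ and $f_r(\x)=r$. If $\et$ vanishes at some $\x$ with $\delta(\x)>0$, we use this $\x$ and take any collision as $\x'$. So assume that $\et$ vanishes only at collisions.

    Choose $r_0>0$ and points $\bp_1,\dots,\bp_{n-1}$, at mutual distance at least $6r_0$, whose closed $2r_0$-neighborhoods lie in $\Omega$. Let $Q\subset\R^{(n-1)d}$ be the set of $\bc=(\bc_1,\dots,\bc_{n-1})$ with $|\bc_i-\bp_i|\leq r_0$ for all $i$. For $\bc\in Q$ and $\w\in\R^d$ with $|\w|\leq r_0$, consider
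    \begin{equation*}
        \x(\bc,\w)=(\bc_1+\w,\ \bc_1-\w,\ \bc_2,\dots,\bc_{n-1})\in\Omega^n.
    \end{equation*}
    Then $\delta(\x(\bc,\w))=2|\w|$, and $\et(\x(\bc,\w))$ is odd in $\w$. Moreover,
    \begin{equation}\label{eq:apart}
        |\sigma\x(\bc',\w')-\x(\bc,\w)|\geq\min\{|\bc-\bc'|,2r_0\},\quad\forall~\sigma\in S_n.
    \end{equation}
    Indeed, if $\sigma$ is the identity or the transposition of the first two particles, the left side is at least $|\bc-\bc'|$ by the parallelogram law. Any other $\sigma$ matches particles that lie near different points $\bp_i$.

    Let $L>0$ be a H\"older constant of $\et$. As in Remark~\ref{rmk:rho}, $|\et|\leq L\delta^\alpha$. By compactness, $|\et(\x(\bc,\w))|$ has a positive minimum over $\bc\in Q$ and $|\w|=r_0$. Take $r\leq\min\{r_0,1\}$ so small that $Lr^\alpha$ is below this minimum. For each $\bc\in Q$, the set
    \begin{equation*}
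        U_\bc=\{\w\in\R^d:|\w|<r_0,\ |\et(\x(\bc,\w))|<Lr^\alpha\}
    \end{equation*}
    is a bounded open neighborhood of $0$ with $U_\bc=-U_\bc$, and $|\et(\x(\bc,\w))|=Lr^\alpha$ on its boundary. The Borsuk--Ulam theorem gives $\w_\bc\in\partial U_\bc$ such that $\eta_1,\dots,\eta_{d-1}$ vanish at $\x^\bc=\x(\bc,\w_\bc)$. Thus all the points $\et(\x^\bc)$ lie on one sphere of dimension $m-d$ and radius $Lr^\alpha$. The bound $|\et|\leq L\delta^\alpha$ forces $\delta(\x^\bc)\geq r$.

    Now let $\bc$ run through an $r$-separated subset of $Q$ with $P\gtrsim r^{-(n-1)d}$ elements. By comparing volumes on the sphere, two distinct elements $\bc,\bc'$ satisfy
    \begin{equation*}
        |\et(\x^\bc)-\et(\x^{\bc'})|\lesssim r^\alpha P^{-1/(m-d)}\lesssim r^{\alpha+\gamma}.
    \end{equation*}
    Take $\x=\x^\bc$ and $\x'=\x^{\bc'}$. By \eqref{eq:apart}, the function \eqref{eq:bump} vanishes at $\x'$.
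\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
    Let $\mathcal B$ be the Banach space of anti-symmetric $C^1$ functions on $(\R^d)^n$ with $\|f\|_{C^1}<\infty$. Suppose that every $f\in\mathcal B$ has a $\beta$-H\"older $g$. Then the continuous linear functionals
    \begin{equation*}
        f\mapsto\frac{f(\x)-f(\x')}{|\et(\x)-\et(\x')|^\beta},\qquad\x,\x'\in\Omega^n,\quad\et(\x)\neq\et(\x'),
    \end{equation*}
    are pointwise bounded on $\mathcal B$. The uniform boundedness principle gives a constant $C$ with
    \begin{equation}\label{eq:ubp}
        |f(\x)-f(\x')|\leq C\|f\|_{C^1}|\et(\x)-\et(\x')|^\beta.
    \end{equation}
    This also holds when $\et(\x)=\et(\x')$, since $f$ factors through $\et$. Proposition~\ref{prop:lower} now yields $r\lesssim r^{\beta(\alpha+\gamma)}$ for all small $r$, which contradicts $\beta(\alpha+\gamma)>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate} (ii)]
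    Apply Proposition~\ref{prop:lower} with $\alpha=1$, and let $C$ exceed both of its implied constants. The function $f_r/C$ is $1$-Lipschitz, so
    \begin{equation*}
        r/C\leq2\mathcal E(\et,K)+CKr^{1+\gamma}
    \end{equation*}
    for all small $r$. Choose $r=bK^{-1/\gamma}$, where $b>0$ is independent of $K$, small enough for the proposition to apply, and satisfies $b^\gamma\leq1/(2C^2)$. Then $\mathcal E(\et,K)\geq r/(4C)$.
\end{proof}

\begin{remark}
    Each basis function constructed in \cite{CL} is a continuous function times a product of $n(n-1)/2$ linear forms in the differences $\x_i-\x_j$. So $|\et(\x)|\lesssim r^{n(n-1)/2}$ when all distances between particles lie between $r$ and $nr$. Apply \eqref{eq:ubp} to the function \eqref{eq:bump}, with $\x'$ a collision. This gives the bound $\beta\leq\frac2{n(n-1)}$ for that basis, as stated in the introduction.
\end{remark}

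\end{document}
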